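# A Short Proof for a Family of Facets of the p-Median Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof that the inequalities of de Farias define facets of the p-median polytope when $p \ge 2$. The proof uses two kinds of feasible points and no matrices. For $p = 1$, a case that the original statement does not exclude, we show that the inequalities are valid but never facet-defining.

**Keywords:** mixed-integer programming, p-median, facility location, facets

## 1 Introduction

Consider *warehouses* $M = \{1,\dots,m\}$, *clients* $N = \{1,\dots,n\}$, and an integer $p$ with $1 \le p \le m-1$. The *p-median problem* asks for a cheapest way to serve the clients from at most $p$ open warehouses. Write $y_i = 1$ if warehouse $i$ is open, and $x_{ij}$ for the share of client $j$ that it serves. As in de Farias [3], the demand equations are relaxed to inequalities, which gives the constraints

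$$\sum_{i \in M} x_{ij} \le 1, \qquad j \in N \tag{1}$$

$$x_{ij} \le y_i, \qquad i \in M,\ j \in N \tag{2}$$

$$\sum_{i \in M} y_i \le p \tag{3}$$

$$x_{ij} \ge 0, \qquad i \in M,\ j \in N \tag{4}$$

$$y_i \in \{0,1\}, \qquad i \in M. \tag{5}$$

Without (3), these are the constraints of *uncapacitated facility location* (UFL), whose facets were studied by Cho et al. [2]. Avella and Sassano [1] found facets for the p-median problem on a complete directed graph. For the system (1)-(5), de Farias [3, Theorem 2] introduced a family of facets and used them successfully as cuts. His proof arranges six families of points in a block matrix. Zhao and Posner [6] later generalized the family, starting from an extended formulation of exponential size.

This note gives a shorter proof of de Farias's theorem, by the standard method of examining the equations that hold on a face [5, Chapter I.4]. The rank computation reduces to one observation: if a list has more than $p$ numbers and any $p$ of them sum to zero, then all of them are zero. We cover every inequality of the family for every $p \ge 2$. The statement in [3] also admits $p = 1$, and we show that its facet claim is false in that case.

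Section 2 contains the theorem, an example, and the proof. Section 3 compares the proof with the original and identifies what is taken from it.

## 2 The p-Median Polytope

Denote by $S$ the set of solutions of (1)-(5). The *p-median polytope* is $PS = \mathrm{conv}(S) \subseteq \mathbb{R}^{mn+m}$.

**Theorem 1** (de Farias [3], with the case $p=1$ corrected) *Suppose that $N' \subseteq N$ has more than $p$ elements, and that $M$ is partitioned into nonempty sets $M'$ and $M_j$, $j \in N'$. The inequality*

$$\sum_{j \in N'} \ \sum_{i \in M_j \cup M'} x_{ij} \ \le\ p + (|N'| - p) \sum_{i \in M'} y_i \tag{6}$$

*is valid for $PS$. It defines a facet of $PS$ if and only if $p \ge 2$.*

Call a point of $S$ *tight* if it satisfies (6) with equality. We use two kinds of tight points, in which all variables not mentioned are zero.

- The *star* of $t \in M'$: open $t$ and let it serve all of $N'$. Both sides of (6) equal $|N'|$.
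- A *matching* on $J \subseteq N'$, where $|J| = p$: for each $j \in J$, open one warehouse of $M_j$ and let it serve $j$. Both sides of (6) equal $p$.

**Example 1** Take $m = 5$, $n = 4$, $p = 2$, $N' = \{1,2,3\}$, $M_1 = \{1\}$, $M_2 = \{2\}$, $M_3 = \{3,4\}$, and $M' = \{5\}$. Then (6) reads

$$x_{11} + x_{22} + x_{33} + x_{43} + x_{51} + x_{52} + x_{53} \le 2 + y_5 .$$

The only star is $y_5 = x_{51} = x_{52} = x_{53} = 1$. One matching on $\{1,3\}$ is $y_1 = y_4 = x_{11} = x_{43} = 1$. It remains tight if we also set $x_{12} = 1$, since client 2 was unserved and $x_{12}$ does not occur in the inequality. □

**Proof of Theorem 1** Let $(x,y) \in S$. If a warehouse of $M'$ is open, the right side of (6) is at least $|N'|$, and the left side is at most $|N'|$ by (1). Otherwise, by (2), (3), and the disjointness of the sets $M_j$, the left side is at most $\sum_{j \in N'}\sum_{i \in M_j} y_i \le p$. So (6) is valid.

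Now let $p \ge 2$. The origin lies in $S$ and is not tight. It therefore suffices to show that the tight points span $\mathbb{R}^{mn+m}$ linearly, for then $PS$ has dimension $mn+m$ and the face defined by (6) has dimension $mn+m-1$. So suppose that a linear form

$$\sum_{i \in M}\sum_{j \in N} a_{ij} x_{ij} + \sum_{i \in M} b_i y_i$$

vanishes at every tight point. We show that all its coefficients are zero.

*Step 1.* Take $j \in N'$, $i \in M_j$, and $t \in M'$. Starting from the star of $t$, first open $i$, which is allowed because $p \ge 2$, and then transfer client $j$ from $t$ to $i$. The point is tight after each move, so $b_i = 0$ and $a_{ij} = a_{tj}$. As $M_j$ and $M'$ are nonempty, the coefficients $a_{ij}$, $i \in M_j \cup M'$, have a common value $\alpha_j$.

*Step 2.* The matchings now give $\sum_{j \in J} \alpha_j = 0$ for every $p$-element set $J \subseteq N'$. Since $|N'| > p$, any two clients of $N'$ can each be completed to such a set by the same $p-1$ others. Hence the $\alpha_j$ are all equal, and so all zero. The star of $t$ then gives $b_t = 0$ for each $t \in M'$.

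*Step 3.* There remain the $a_{ij}$ for which $x_{ij}$ does not occur in (6). For each of them, some tight point has $i$ open and $j$ unserved. If $i \in M'$, then $j \notin N'$, and we take the star of $i$. If $i \in M_k$, then $j \ne k$, and since $|N'| > p$ we can take a matching that opens $i$ and has $j \notin J$. Setting $x_{ij} = 1$ keeps this point tight, so $a_{ij} = 0$. Thus (6) defines a facet.

Finally, let $p = 1$. Every point of $S$ other than the origin has $\sum_{i \in M} y_i = 1$, so the face defined by (6) lies in the proper face defined by (3). The inclusion is strict, because a point with $x = 0$ and one open warehouse is not tight. Hence (6) does not define a facet. □

## 3 Comparison with the Original Proof

The inequalities and the two-case argument for validity are de Farias's. So are the stars and the moves of Step 1, which appear in his families $P^1$, $P^2$, and $P^6$. His families $P^3$ and $P^4$ use the move of Step 3 for clients outside $N'$.

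The simplification is in the proof of linear independence. The argument in [3] selects exactly $mn+m$ tight points, takes differences among them, and reads off the rank from a $6 \times 6$ block matrix. Its central block is a nonsingular matrix of order $|N'| \sum_{j \in N'} |M_j|$, formed from a family $P^5$ of tight points in which all of $M'$ is closed. The existence of that family is asserted without a construction, so a complete version of the argument needs a further rank computation.

Here that computation is avoided by using the stars first. Step 1 leaves one unknown $\alpha_j$ per client of $N'$, whatever the sizes of the sets $M_j$, and Step 2 eliminates these unknowns by a single exchange. Step 3 treats all the variables $x_{ij}$ absent from (6) by the same move, whether or not $j \in N'$. The two auxiliary propositions used in [3] are not needed either: the integrality of the vertices of $PS$ plays no role, and full-dimensionality comes out of the proof.

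These comparisons, and the correction for $p=1$, refer to the preprint [3]. We did not have access to the journal version [4], and our description of [6] rests on its abstract.

## References

[1] P. Avella and A. Sassano, "On the p-Median Polytope," *Mathematical Programming* 89, 395-411 (2001).

[2] D.C. Cho, E.L. Johnson, M.W. Padberg, and M.R. Rao, "On the Uncapacitated Plant Location Problem I: Valid Inequalities and Facets," *Mathematics of Operations Research* 8, 579-589 (1983).

[3] I.R. de Farias, Jr., "A Family of Facets for the p-Median Polytope," preprint, State University of New York at Buffalo, https://optimization-online.org/2000/12/244/ (2000).

[4] I.R. de Farias, Jr., "A Family of Facets for the Uncapacitated p-Median Polytope," *Operations Research Letters* 28, 161-167 (2001).

[5] G.L. Nemhauser and L.A. Wolsey, *Integer and Combinatorial Optimization*, John Wiley and Sons (1988).

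[6] W. Zhao and M.E. Posner, "A Large Class of Facets for the K-Median Polytope," *Mathematical Programming* 128, 171-203 (2011).
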